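# Minimax estimation in high-dimensional principal varying coefficient models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In a principal varying coefficient model, $p$ coefficient functions of smoothness $d$ are exactly or approximately spanned by $r$ principal functions. We assume $d>1/2$ and sub-Gaussian predictors whose second moment matrix is well conditioned, unknown and possibly index-dependent. We determine the minimax integrated risk under Gaussian errors up to constant factors, for every sample size, dimension, noise level and decay of the principal eigenvalues. A convex program attains it. The rate contains a term proportional to $r(p/n)^{2d+1}$ that persists without noise. Consequently, for fixed rank and noise level and coefficient functions in a fixed Hölder ball, the total risk can tend to zero if and only if $p=o(n^{(2d+1)/(2d+2)})$. For sparse models with $p\gg n$, we find the rate up to a logarithmic factor in one term. A polynomial-time algorithm attains that rate up to logarithms and one additional noise term.

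**KEYWORDS** Minimax rate; nuclear norm; principal functions; singular design; ultra-high dimensionality

## 1. Introduction

The varying coefficient model (VCM) [1] lets the coefficients of a linear regression depend on an index variable. One observes i.i.d. triples $(Y_i,T_i,X_i)$, $i=1,\dots,n$, with

$$Y_i=X_i^{\mathrm T}g(T_i)+\epsilon_i, \tag{1}$$

where $T_i\in[0,1]$, $X_i\in\mathbb R^p$, and the components of $g$ have smoothness $d$. For large $p$ there are too many functions to estimate. The principal varying coefficient model (PVCM) of Jiang et al. [2] therefore assumes that $g=U\gamma$, exactly or approximately, for a $p\times r$ matrix $U$ and $r$ principal functions $\gamma$. A version with several responses is treated in [3].

Zhao et al. [4] studied the PVCM in diverging dimension, with the range $p=o(n)$ in view. For a rank-constrained spline estimator with $K$ basis functions, they obtained a total squared error of order

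$$pK^{-2d}+r(p+K-r)/n. \tag{2}$$

Their proof needs the $n\times pK$ spline design to be well conditioned, which they deduce from $pK\log(pK)=o(n)$. Under that condition, (2) tends to zero only if $p=o(n^{2d/(2d+1)})$. In this range the VCM can already be estimated consistently without dimension reduction. The case that most needs the PVCM, with far fewer than $pK$ observations, was thus left open. If (2) remained valid there, a fixed rank would give consistency for every $p=o(n)$.

We show that (2) does not remain valid, for any estimator, and we find what replaces it. In the normalization of (2), the missing term is $rp(p/n)^{2d+1}$. Once it is added, the sample size needs to exceed a multiple of $rK$ instead of $pK$. Optimizing the resulting bound gives the minimax risk with no logarithmic loss, and a convex program attains it. We also show that the new term disappears when the rank is exactly $r$ and the $r$th principal eigenvalue is large enough.

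The closest other work is that of Klopp and Pensky [5], who introduced nuclear norm penalization for the VCM. Below a sample size threshold, their bound adds a multiple of the squared nuclear norm of the signal to the noise variance. Their minimax study [6] concerns sparsity without a rank restriction. Law et al. [7] bound the in-sample error of rank-constrained least squares without eigenvalue conditions, but for a singular design this does not control the error in $g$. Related results on matrix completion [8] and multi-task regression [9,10] use spikiness, incoherence or task diversity assumptions. Noiseless recovery of a single function from random points is studied in [11].

In our argument, smoothness takes the place of incoherence. A Calderón–Zygmund stopping rule splits the error into pieces of nearly constant size, and Mendelson's small-ball method [12] is applied to each piece.

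Section 2 gives the estimators and the minimax rate. Section 3 treats sparse models, and Section 4 gives a polynomial-time algorithm for them. Section 5 concludes. All proofs are in the Appendix.

## 2. Minimax risk of principal varying coefficient models

Let $\|\cdot\|$ be the Euclidean norm. For $f:[0,1]\to\mathbb R^p$, write $\|f\|_2^2=\int_0^1\|f(t)\|^2dt$ and $\|f\|_\infty=\sup_t\|f(t)\|$. Let $\lambda_1(f)\ge\dots\ge\lambda_p(f)$ be the eigenvalues of $\int_0^1ff^{\mathrm T}dt$, and let $\operatorname{rank}(f)$ be the rank of this matrix. Put

$$\|f\|_*=\sum_j\lambda_j(f)^{1/2},\qquad \eta_r(f)=\sum_{j>r}\lambda_j(f).$$

Thus $\|f\|_*$ is the nuclear norm of the coefficient matrix of $f$ in any orthonormal basis, and $\eta_r(f)$ is the squared error from keeping $r$ principal functions.

Fix $d>1/2$ and $M\ge1$, and let $q=\lceil d\rceil$. Our conditions are as follows.

**(A1)** The density of $T$ lies between $1/M$ and $M$.

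**(A2)** For every unit vector $u$, $E[(u^{\mathrm T}X)^2\mid T]\ge1/M$ and $E[\exp\{(u^{\mathrm T}X)^2/M\}\mid T]\le2$.

**(A3)** For some $\sigma\ge0$ and all real $t$, $E[\exp(t\epsilon)\mid X,T]\le\exp(\sigma^2t^2/2)$.

**(A4)** $g$ belongs to the Hölder ball $\mathcal H(L)$, meaning that $\|g\|_\infty\le L$ and $\|g^{(q-1)}(t)-g^{(q-1)}(t')\|\le L|t-t'|^{d-q+1}$.

The matrix $\Sigma(t)=E[XX^{\mathrm T}\mid T=t]$ is unknown and need not be continuous. Under (A1) and (A2), $\|f-g\|_2^2$ is equivalent to the excess prediction error at a new observation. If each component of $g$ lies in the scalar ball $\mathcal H(1)$, then $L^2=p$ is admissible, which is the normalization of (2). Throughout, $n\ge3$, and positive constants $c,C,c_0,C_1,\dots$ depend only on $d$ and $M$ unless stated otherwise.

Let $\mathcal I_\ell$ be the partition of $[0,1]$ into $2^\ell$ equal intervals. Let $\Pi_\ell$ be the $L_2$ projection onto functions that are polynomials of degree less than $q$ on each of them. Define $\mathcal B(L)$ by the constraints

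$$\|\Pi_0f\|_2\le L,\qquad \int_I\|\Pi_{\ell+1}f-\Pi_\ell f\|^2\le L^2|I|^{2d+1}\quad(I\in\mathcal I_\ell,\ \ell\ge0). \tag{3}$$

Taylor's theorem gives $\int_I\|g-\Pi_\ell g\|^2\le L^2|I|^{2d+1}$, so $\mathcal H(L)\subset\mathcal B(L)$. For $K=2^{\bar\ell}$, let $\mathcal B_K(L)=\Pi_{\bar\ell}\mathcal B(L)$. With $Q(f)=n^{-1}\sum_i\{Y_i-X_i^{\mathrm T}f(T_i)\}^2$, we consider

$$\widetilde g\in\arg\min\{Q(f):f\in\mathcal B_K(L),\ \operatorname{rank}(f)\le r\}, \tag{4}$$

$$\widehat g\in\arg\min\{Q(f)+\lambda\|f\|_*:f\in\mathcal B_K(L)\}. \tag{5}$$

The first is rank-constrained least squares as in [4], with a smoothness constraint added. The second is convex. In the multiwavelet basis of [13], the constraints (3) define a product of Euclidean balls, so (5) is a semidefinite program in $qKp$ coefficients.

**Theorem 2.1:** *Assume (A1)–(A4). There are constants $c_0\le1/2$, $C_1$ and $C$ for which the following holds. Suppose that $1\le r\le p$, $rK\le c_0n$ and $\min(K,p)\log n\le n$. Let*

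$$\Delta\ge\eta_r(g)+L^2K^{-2d}+\frac{\sigma^2r(p+K)}n+L^2r\Big(\frac pn\Big)^{2d+1}, \tag{6}$$

*and take $\lambda=C_1\sqrt{\Delta/r}$. Then $\|\widehat g-g\|_2^2\le C\Delta$ with probability at least $1-3n^{-2d}-e^{-n\Delta/\sigma^2}$, and $E\|\widehat g-g\|_2^2\le C\Delta$. Both bounds also hold for $\widetilde g$.*

**Remark 2.1:** The $n\times qKp$ design matrix may be singular, and no eigenvalue of $g$ has to be large. It suffices to find a feasible point in (5) whose criterion is within $\Delta$ of the minimum. The bound therefore applies to an estimator computable in polynomial time.

To state the minimax rate, define

$$\psi_r=\frac{\sigma^2rp}n+L^{\frac2{2d+1}}\Big(\frac{\sigma^2r}n\Big)^{\frac{2d}{2d+1}}+L^2r\Big(\frac pn\Big)^{2d+1}+L^2\Big(\frac rn\Big)^{2d}. \tag{7}$$

Given $b_0\ge b_1\ge\dots\ge b_p=0$, let

$$\mathcal G=\{g\in\mathcal H(L):\eta_k(g)\le b_k\text{ for all }k\},\qquad \bar b_k=\min\{b_k,L^2(k+1)^{-2d}\}.$$

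The model of rank at most $r$ corresponds to $b_k=L^2\,1\{k<r\}$.

**Theorem 2.2:** *Let $(X,T)$ have any distribution satisfying (A1) and (A2), and let $\epsilon\sim N(0,\sigma^2)$ be independent of it. For all $n$, $p$, $L>0$, $\sigma\ge0$ and $(b_k)$,*

$$c\min_{0\le k\le p}(\bar b_k+\psi_k)\le\inf_{\check g}\sup_{g\in\mathcal G}E\|\check g-g\|_2^2\le C\min_{0\le k\le p}(\bar b_k+\psi_k),$$

*where the infimum is over all estimators. The upper bound is attained by (5) or by the zero estimator. The lower bound still holds if every component of $g$ must lie in the scalar ball $\mathcal H(L/\sqrt p)$.*

**Remark 2.2:** The third term of (7) has a simple origin. An interval of length $cp/n$ contains about $cp$ observations. A principal function supported there can have height of order $L(p/n)^d$, yet its $p$ loadings cannot be determined, even without noise. Each of $r$ such functions costs $L^2(p/n)^{2d+1}$. Theorem 2.1 shows that no worse obstruction exists.

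**Corollary 2.1:** *In the setting of Theorem 2.2, let $\sigma=1$, let each component of $g$ lie in $\mathcal H(1)$, and let $r\le p\le n$ with $r$ fixed. Over functions of rank at most $r$, the minimax risk has order*

$$\frac pn+p^{\frac1{2d+1}}n^{-\frac{2d}{2d+1}}+p\Big(\frac pn\Big)^{2d+1}.$$

*It tends to zero if and only if $p=o(n^{(2d+1)/(2d+2)})$. Without a rank restriction, the order is $pn^{-2d/(2d+1)}+p(p/n)^{2d}$, which tends to zero if and only if $p=o(n^{2d/(2d+1)})$.*

The new term is caused by weak principal functions. When there are none, (4) avoids it automatically.

**Theorem 2.3:** *In Theorem 2.1, suppose also that $g$ has rank $r$ and that $\lambda_r(g)\ge C_2L^2(rp\log n/n)^{2d+1}$ for a sufficiently large $C_2$. Then*

$$E\|\widetilde g-g\|_2^2\le C\{L^2K^{-2d}+\sigma^2(rp+rK)/n\}.$$

**Remark 2.3:** For $r=1$ and $p\le n$, the functions that produce the third term of (7) in our lower bound all satisfy $\lambda_1(g)\asymp L^2(p/n)^{2d+1}$. The threshold in Theorem 2.3 is then optimal up to its logarithm. For fixed $r$ and $\lambda_r(g)\asymp L^2$, the theorem extends (2) to $p\log n=o(n)$.

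When $d$, $M$, $L$ and $\sigma$ are known, Lepski's method [14] can select $r$ and $K$. Consider the values $\delta=L,L/2,L/4,\dots$ with $\delta^2\ge\min(\psi_1,L^2)$. For each of them, let $r$ be the largest integer at most $p$ with $\psi_r\le\delta^2$, and take

$$K=\text{the largest power of two not exceeding }c_0(L/\delta)^{1/d},\qquad\lambda=C_3\delta/\sqrt r. \tag{8}$$

Let $\widehat g_\delta$ be the resulting estimator (5), or zero if $c_0(L/\delta)^{1/d}<1$. Let $\widehat\delta$ be the smallest grid value such that $\|\widehat g_{\widehat\delta}-\widehat g_\delta\|_2\le2C_4\delta$ for all grid values $\delta\ge\widehat\delta$.

**Theorem 2.4:** *Under (A1)–(A4), for suitable $C_3$ and $C_4$,*

$$E\|\widehat g_{\widehat\delta}-g\|_2^2\le C\min_{1\le r\le p}\{\eta_r(g)+\psi_r\}.$$

## 3. Sparse principal varying coefficient models

Suppose now that $g$ has at most $s$ nonzero components, and put $s_*=s\log(ep/s)$. Following [4], we add this sparsity constraint to (4) and (5). The resulting problems require a search over supports.

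Let $\mathcal G_s$ consist of the members of $\mathcal G$ with at most $s$ nonzero components, where now $b_s=0$. Define $\psi_k$ by (7) with $s$ in place of $p$, and put

$$\Psi(x)=\min\Big\{\bar b_0,\ \min_{1\le k\le s}(\bar b_k+\psi_k)+\frac{\sigma^2s_*}n+L^2\Big(\frac xn\Big)^{2d+1}\Big\}.$$

**Theorem 3.1:** *Assume (A1)–(A4), and let $g$ have at most $s$ nonzero components.*

*(i) If $1\le r\le s$, $rK\le c_0n$ and $\min(K,s_*)\log n\le n$, the conclusions of Theorem 2.1 hold with (6) replaced by*

$$\Delta\ge\eta_r(g)+L^2K^{-2d}+\frac{\sigma^2(rs+rK+s_*)}n+L^2r\Big(\frac sn\Big)^{2d+1}+L^2\Big(\frac{s_*}n\Big)^{2d+1}. \tag{9}$$

*(ii) Under the conditions of (i), Theorem 2.3 holds with $rs+s_*$ in place of $rp$.*

*(iii) In the setting of Theorem 2.2, the minimax risk over $\mathcal G_s$ lies between $c\Psi(s_*/\Lambda)$ and $C\Psi(s_*)$, where $\Lambda=\log(e+L^2/\sigma^2)\le\infty$. The lower bound still holds if every component lies in $\mathcal H(L/\sqrt s)$.*

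**Remark 3.1:** The bounds in (iii) differ by a factor of at most $C\min\{\Lambda,\log(ep/s)\}^{2d+1}$. The sparse eigenvalue condition of [4, Theorem 3.2] forces $sK\le n$, whereas (i) allows $sK\gg n$.

## 4. Algorithm for the sparse model

The search over supports can be avoided by alternating screening steps with proximal gradient steps. The partition is rebuilt in every round, and is kept coarse where the residuals are large.

For a partition $\mathcal P$ of $[0,1]$, let $B(t)$ be the vector of orthonormal Legendre polynomials of degree less than $q$ on its intervals. Given a fit $f$, write $\zeta_i=Y_i-X_i^{\mathrm T}f(T_i)$. A set $\mathcal N$ of observations gives the gradient estimate

$$\widehat G(t)=|\mathcal N|^{-1}\sum_{i\in\mathcal N}\zeta_iX_i\,B(T_i)^{\mathrm T}B(t).$$

A subscript $S$ means that the components outside $S$ are set to zero.

Fix a small constant $\varepsilon$, a large constant $A$ and a target $\Gamma$. Start from $f=0$, $S=\emptyset$ and $\delta=L$. While $\delta^2>\Gamma$, perform the following steps, each on an unused batch of $N=\lfloor cn/\log n\rfloor$ observations.

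1. *Partition.* Starting from $[0,1]$, bisect an interval $I$ whenever $|I|>1/K$ and $(N|I|)^{-1}\sum_{T_i\in I}\zeta_i^2\le A(\sigma^2+L^2|I|^{2d})$. Call the final partition $\mathcal P$.
2. *Screening.* Split the batch into $\lceil C\log(np)\rceil$ pairs of equal sub-batches, each pair giving estimates $\widehat G'$ and $\widehat G''$. Let $Q_j$ be the median over pairs of $\int\widehat G'_j\widehat G''_j$. Add to $S$ the $\min(p,\lceil s/\varepsilon^2\rceil)$ indices with the largest $Q_j$.
3. *Update.* Replace $f$ by the minimizer of $\frac12\|u-f-M^{-2}\widehat G_S\|_2^2+\varepsilon\delta r^{-1/2}\|u\|_*$ over $u\in\mathcal B_K(L)$ supported on $S$. Then multiply $\delta$ by $1-M^{-4}/2$.

**Theorem 4.1:** *Assume (A1)–(A4), let $p\ge2$, and let $g$ have at most $s$ nonzero components. For suitable constants, put $\kappa_n=C_5(\log n)^{C_5}$. Suppose that $1\le r\le s$, $\kappa_nrK\le n$ and*

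$$\frac\Gamma{\kappa_n}\ge\eta_r(g)+L^2K^{-2d}+\frac{\sigma^2(rs+rK+s\sqrt K\log p)}n+L^2r\Big(\frac sn\Big)^{2d+1}+L^2\Big(\frac{s\log p}n\Big)^{2d+1}. \tag{10}$$

*Then the algorithm runs in time polynomial in $n$ and $p$, and its output satisfies $E\|f-g\|_2^2\le C\Gamma$.*

**Remark 4.1:** Up to powers of $\log(np)$, (10) exceeds (9) only by $\sigma^2s\sqrt K/n$. This term comes from screening by estimated norms, as in [15], and we do not prove that it is necessary. It hardly affects the range of consistency. Take $\sigma=1$, $L^2=s$, a fixed rank, $\log p$ bounded by a power of $\log n$, and $K\asymp n^{2/(4d+1)}$. Since $4d/(4d+1)>(2d+1)/(2d+2)$, the algorithm is consistent whenever $s$ is below $n^{(2d+1)/(2d+2)}$ by a suitable power of $\log n$. By Theorem 3.1(iii), no estimator is uniformly consistent unless $s=o(n^{(2d+1)/(2d+2)})$.

## 5. Conclusion

Counting parameters gives the variance of a PVCM estimator, but it misses the error caused by principal functions that occupy too few observations for their loadings to be identified. Adding this error gives the minimax rate, and a convex program attains it.

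Several questions remain. Our tuning uses the smoothness, the Hölder radius and the noise level, and we have not examined finite-sample performance. The upper bounds need $d>1/2$ and sub-Gaussian predictors. In the sparse model, the logarithmic gap in Theorem 3.1(iii) and the necessity of the additional term in Theorem 4.1 are not settled here.

## Appendix

We give the proofs for general $s$. When $s=p$, we have $s_*=p$, and the right sides of (6) and (9) agree within a factor of two. Call a function *sparse* if it has at most $2s$ nonzero components, and write $\|f\|_n^2=n^{-1}\sum_i\{X_i^{\mathrm T}f(T_i)\}^2$.

A vector polynomial $P$ of degree less than $q$ satisfies $\sup_I\|P\|^2\le q^2|I|^{-1}\int_I\|P\|^2$. Summing (3) over scales shows that, for $f\in\mathcal B(L)$ and dyadic $I$,

$$\|f\|_\infty\le C_0L,\quad\|f-\Pi_\ell f\|_\infty\le C_0L2^{-d\ell},\quad\sup_I\|f\|^2\le\frac C{|I|}\int_I\|f\|^2+CL^2|I|^{2d}. \tag{11}$$

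If also $\|f\|_2\le\delta\le L$, the choice $|I|\asymp(\delta^2/L^2)^{1/(2d+1)}$ gives

$$\|f\|_\infty^2\le C\delta^2(L^2/\delta^2)^{1/(2d+1)}. \tag{12}$$

If $\operatorname{rank}(f)\le r$, any $h$ splits orthogonally as $h'+h''$ with $\operatorname{rank}(h')\le2r$ and $\|f+h''\|_*=\|f\|_*+\|h''\|_*$ [16]. Hence

$$\|f\|_*-\|f+h\|_*\le3\sqrt r\,\|h\|_2-\|h\|_*. \tag{13}$$

Finally, let $P_r$ project onto the eigenvectors belonging to the positive eigenvalues among $\lambda_1(g),\dots,\lambda_r(g)$, and put $g_0=\Pi_{\bar\ell}P_rg$. Then $g_0\in\mathcal B_K(L)$, its rank is at most $r$, its support is contained in that of $g$, and $\|g-g_0\|_2^2\le\eta_r(g)+L^2K^{-2d}$.

**Lemma A.1:** *Let $D$ be a diagonal matrix. Let $W$ be a random matrix with $p$ columns such that $E\exp\langle W,\Theta\rangle\le\exp(\|D\Theta\|_F^2)$ for all $\Theta$. Let $Z$ be the supremum of $\langle W,\Theta\rangle$ over matrices with at most $2s$ nonzero columns, $\|\Theta\|_*\le\alpha$ and $\|\Theta\|_F\le\beta$. Then, for $k\ge1$,*

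$$(EZ^k)^{1/k}\le C\alpha(\|D\|_F+\|D\|_{\rm op}\sqrt s)+C\beta\|D\|_{\rm op}\sqrt{s_*+k}.$$

**Proof:** Talagrand's comparison inequality in its tail form [17, Section 8.6] gives $(EZ^k)^{1/k}\le C(EZ'+\beta\|D\|_{\rm op}\sqrt k)$. Here $Z'$ is the same supremum for $W=D\Xi$, with $\Xi$ standard Gaussian. For a fixed set of columns, Chevet's inequality [17, Section 8.7] bounds the expected supremum by $C\alpha(\|D\|_F+\|D\|_{\rm op}\sqrt s)$. That supremum is $\beta\|D\|_{\rm op}$-Lipschitz in $\Xi$, and there are at most $e^{2s_*}$ column sets to consider. Gaussian concentration completes the proof. ∎

The next lemma replaces the eigenvalue condition on the spline design.

**Lemma A.2:** *Assume (A1) and (A2), and let $K\le n$. Each of the following holds with probability at least $1-n^{-2d}$.*

*(i) Every sparse $h\in\mathcal B_K(L)$ satisfies*

$$\|h\|_2^2\le C\Big\{\|h\|_n^2+L^2K^{-2d}+\frac Kn\|h\|_*^2+L\Big(\frac sn\Big)^{d+1/2}\|h\|_*+L^2\Big(\frac{s_*}n\Big)^{2d+1}\Big\}.$$

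*(ii) Let $rK\le c_0n$, and fix an orthogonal projection $P$ of rank at most $r$. Every $h\in\mathcal B_K(L)$ for which $h^\perp=h-Ph$ is sparse and has rank at most $r$ satisfies*

$$\|h\|_2^2\le C\Big\{\|h\|_n^2+L^2K^{-2d}+\frac{(rs+s_*)\log n}n\|h^\perp\|_\infty^2\Big\}.$$

**Proof:** By scaling, take $L=1$.

*Step 1: decomposition by size.* Put $\tau_\ell=8C_02^{-d\ell}$. For $\ell\le\bar\ell$, let $F_\ell=F_\ell(h)$ be the union of those $I\in\mathcal I_\ell$ that satisfy $\sup_I\|h\|>\tau_\ell$ and are not contained in $F_0\cup\dots\cup F_{\ell-1}$. Write $\mu_\ell=|F_\ell|$. These sets are disjoint, and $F_0$ is empty by (11). We have $\|h\|\le2^d\tau_\ell$ on $F_\ell$, and $\|h\|\le\tau_{\bar\ell}$ outside their union. Therefore

$$\|h\|_2^2\le C\sum_\ell\tau_\ell^2\mu_\ell+CK^{-2d}. \tag{14}$$

On each interval $I$ of $F_\ell$, the function $h$ is within $\tau_\ell/8$ of a polynomial whose maximal norm is at least $7\tau_\ell/8$. Fix $\ell_0$ with $2^{\ell_0}\ge8q^2$. By Markov's inequality for polynomial derivatives, $\|h\|\ge\tau_\ell/2$ on one of the $2^{\ell_0}$ equal subintervals of $I$.

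*Step 2: one level.* Divide $[0,1]$ into equal dyadic cells of length between $2^{-\ell_0}/(2n)$ and $2^{-\ell_0}/n$. Retain only the first observation in each occupied cell. A dyadic interval $I$ with $|I|\ge1/K$ then contains at most $Cn|I|$ retained points.

The occupancy indicators are negatively associated and have means at least $c$. By the Chernoff bound [18], a fixed union of cells of length $x$ contains at least $cnx$ retained points, except with probability $e^{-cnx}$.

Fix $\ell$ and a union $F$ of $j\ge1$ intervals of $\mathcal I_\ell$. Write $\mu=|F|$ and $\tau=\tau_\ell$, and let $\sum'$ run over the retained points in $F$. For a nonrandom family $\mathcal C$ of functions with $F_\ell(h)=F$, define

$$R(\mathcal C)=E\Big[\sup_{h\in\mathcal C}\Big|\sum\nolimits'e_iX_i^{\mathrm T}h(T_i)\Big|\ \Big|\ T_1,\dots,T_n\Big],$$

where the $e_i$ are independent random signs. Call $\mathcal C$ *admissible* if $R(\mathcal C)\le c_1\tau n\mu$ almost surely, for a small constant $c_1$. We claim that an admissible family satisfies

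$$\sum\nolimits'\{X_i^{\mathrm T}h(T_i)\}^2\ge c\tau^2n\mu\quad\text{for all }h\in\mathcal C, \tag{15}$$

except with probability $2^{\ell_0j+1}e^{-cn\mu}$.

There are $2^{\ell_0j}$ choices of the subintervals in Step 1. Outside an event of probability $2^{\ell_0j}e^{-cn\mu}$, every $h\in\mathcal C$ therefore has $\|h(T_i)\|\ge\tau/2$ at no fewer than $cn\mu$ retained points of $F$. Condition on such $T_i$, and put

$$V(h)=\sum\nolimits'\min\{|X_i^{\mathrm T}h(T_i)|,\tau\}.$$

By (A2) and the Paley–Zygmund inequality, $EV(h)\ge c_2\tau n\mu$. Symmetrization and contraction give $E\sup_{\mathcal C}|V-EV|\le4R(\mathcal C)$. The sum has at most $Cn\mu$ independent terms, each in $[0,\tau]$. With $c_1=c_2/16$, the bounded differences inequality gives $\inf_{\mathcal C}V\ge c_2\tau n\mu/2$, except with probability $e^{-cn\mu}$. The Cauchy–Schwarz inequality now yields (15).

*Step 3: all levels.* Suppose that an admissible family $\mathcal C(\ell,F)$ is given for every pair $(\ell,F)$. For given $\ell$ and $j$ there are at most $(e/\mu)^j$ sets $F$. With probability at least $1-n^{-2d}$, (15) thus holds for all pairs with

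$$n\mu\ge C\{j\log(e/\mu)+\log n\}.$$

Put $m_\ell=n2^{-\ell}=n\mu/j$. Every other pair satisfies either $\mu\le e^{1-cm_\ell}$ or $m_\ell\le n\mu\le C\log n$. Since $\tau_\ell^2=C(m_\ell/n)^{2d}$, such pairs contribute to (14) at most

$$Cn^{-2d}\Big\{\sum_\ell m_\ell^{2d}e^{-cm_\ell}+\frac{(\log n)^{2d+1}}n\Big\}\le Cn^{-2d}.$$

As the $F_\ell$ are disjoint, we obtain, simultaneously for all $h$,

$$\|h\|_2^2\le C\Big\{\|h\|_n^2+K^{-2d}+\sum_{\ell:\ h\notin\mathcal C(\ell,F_\ell)}\tau_\ell^2\mu_\ell\Big\}, \tag{16}$$

where empty levels are omitted.

*Step 4: proof of (i).* Let $\ell\le k\le\bar\ell$. A piecewise polynomial $f$ on $\mathcal I_k$ that vanishes outside $F$ has a coefficient matrix with $q2^k\mu$ rows. By Step 2, it satisfies $\sum'\|f(T_i)\|^2\le Cn\|f\|_2^2$. Lemma A.1 therefore applies with $D$ equal to $C\sqrt n$ times the identity. Over sparse $f$ with $\|f\|_*\le\alpha$ and $\|f\|_2\le\beta$, the expected supremum of $|\sum'e_iX_i^{\mathrm T}f(T_i)|$ is at most

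$$C\sqrt n\,\big(\alpha\sqrt{2^k\mu+s}+\beta\sqrt{s_*}\big). \tag{17}$$

Without a nuclear norm restriction we may take $\alpha=\beta\min(2s,q2^k\mu)^{1/2}$. Then (17) is at most $C\beta\sqrt{n(s2^k\mu+s_*)}$.

On $F$, write $h=\Pi_\ell h+\sum_{k>\ell}(\Pi_k-\Pi_{k-1})h$. The piece at scale $k\ge\ell$ has $L_2(F)$ norm at most $C\tau_k\sqrt\mu$. Since $d>1/2$, summing over $k$ shows that the family of all sparse $h$ with $F_\ell(h)=F$ has

$$R\le C\tau n\mu\Big(\sqrt{s2^\ell/n}+\sqrt{s_*/(n\mu)}\Big). \tag{18}$$

For a large constant $C'$, define $\mathcal C(\ell,F)$ as follows.

- If $n\mu<C's_*$, it is empty.
- If $n\mu\ge C's_*$ and $n2^{-\ell}\ge C's$, it contains all sparse $h$ with $F_\ell(h)=F$.
- Otherwise, it contains those sparse $h$ with $F_\ell(h)=F$ for which $C'\|h1_F\|_*\sqrt{K\mu+s}\le\tau\mu\sqrt n$.

The second family is admissible by (18). The third is admissible by (17) with $k=\bar\ell$ and $\beta=2^d\tau\sqrt\mu$.

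It remains to bound the sum in (16). Levels of the first kind have $2^{-\ell}\le\mu_\ell<C's_*/n$, so they contribute at most $C(s_*/n)^{2d+1}$. Any other level in the sum has $2^{-\ell}<C's/n$ and violates the last inequality above. This implies

$$\tau_\ell^2\mu_\ell\le C\frac Kn\|h1_{F_\ell}\|_*^2+C\tau_\ell\sqrt{s/n}\,\|h\|_*.$$

The second terms sum geometrically to at most $C(s/n)^{d+1/2}\|h\|_*$.

For the first terms, note that the functions $h1_{F_\ell}$ correspond to disjoint row blocks $\Theta_\ell$ of the coefficient matrix of $h$. Put $a_\ell=\|\Theta_\ell\|_*$, and choose $W_\ell$ with $\|W_\ell\|_{\rm op}\le1$ and $\langle W_\ell,\Theta_\ell\rangle=a_\ell$. The matrix with row blocks $a_\ell W_\ell$ has operator norm at most $(\sum a_\ell^2)^{1/2}$. By duality, $\sum a_\ell^2\le\|h\|_*^2$. This proves (i).

*Step 5: proof of (ii).* Let $\mathcal C(\ell,F)$ contain the functions in (ii) with $F_\ell(h)=F$ and $(rs+s_*)\|h^\perp\|_\infty^2\le c'\tau^2n\mu$.

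The part $Ph1_F$ lies in a fixed space of dimension at most $qrK\mu$. By Cauchy–Schwarz, it contributes at most $C\tau\sqrt\mu\sqrt{nrK\mu}$ to $R$. For $h^\perp1_F$, apply (17) with

$$k=\bar\ell,\qquad\alpha=\sqrt r\,\beta,\qquad\beta^2=\mu\tau^2\min\{4^d,\,c'n\mu/(rs+s_*)\}.$$

Together these give $R\le C\tau n\mu(\sqrt{rK/n}+\sqrt{c'})$, so the family is admissible for small $c_0$ and $c'$. The sum in (16) has at most $C\log n$ terms, each at most $C(rs+s_*)\|h^\perp\|_\infty^2/n$. ∎

**Proof of Theorems 2.1 and 3.1(i):** The loss never exceeds $CL^2$, so assume $\Delta\le L^2$.

*Approximation error.* Put $v=g-g_0$, so that $v\in\mathcal B(2L)$ and $\|v\|_2^2\le\Delta$. By (12) and $\Delta\ge L^2n^{-2d}$, we have $\|v\|_\infty^2\le H:=C\Delta n^{2d/(2d+1)}$. Convexity and (A2) give

$$E\big[\exp\{(X^{\mathrm T}v(T))^2/(MH)\}\mid T\big]\le1+\|v(T)\|^2/H.$$

Hence, except with probability $n^{-2d}$,

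$$\|g-g_0\|_n^2\le M^2\Delta+2dMH\log n/n\le C\Delta. \tag{19}$$

*Noise.* Suppose $\sigma>0$. Let $Z$ be the supremum of $n^{-1}\sum_i\epsilon_iX_i^{\mathrm T}h(T_i)$ over sparse $h=\Pi_{\bar\ell}h$ with $\|h\|_2\le1$ and $\|h\|_*\le\sqrt r$. Put $k=\min(2d\log n,\,n\Delta/\sigma^2)\ge1$.

Given the design, $\epsilon_i$ has mean zero and $E(\pm\epsilon_i-x)_+\le C\sigma e^{-x^2/(2\sigma^2)}$ for $x\ge0$. It is therefore dominated in the convex order by $C\sigma\xi_i$, with $\xi_i$ standard normal. Since $Z^k$ is convex in the independent errors, we may make this replacement when bounding $EZ^k$.

Condition on the $T_i$ and $|\xi_i|$. Lemma A.1 applies to $\sum_i\xi_iX_i^{\mathrm T}h(T_i)$, with $D^2$ equal to $CK\sum_{T_i\in I}\xi_i^2$ on the rows belonging to $I\in\mathcal I_{\bar\ell}$. Since $E\exp(\sum_{T_i\in I}\xi_i^2/4)\le e^{Mn/K}$, the $L_k$ norm of $\|D\|_{\rm op}^2$ is at most $C(n+K\log n)$. That of $\|D\|_F^2$ is at most $CKn$. Thus

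$$(EZ^k)^{2/k}\le\frac{C\sigma^2}{n^2}\{rKn+(n+K\log n)(rs+s_*+k)\}\le C\Delta.$$

The last step uses $k\log n\le Cn$ and $\min(K,s_*)\log n\le n$. By Markov's inequality, except with probability $e^{-k}$, all sparse $h=\Pi_{\bar\ell}h$ satisfy

$$\Big|\frac1n\sum_i\epsilon_iX_i^{\mathrm T}h(T_i)\Big|\le C''\sqrt\Delta\,\big(\|h\|_2+\|h\|_*/\sqrt r\big). \tag{20}$$

For $\sigma=0$ this is trivial.

*Conclusion.* Put $h=\widehat g-g_0$ and $C_1=4C''$. Compare the criterion (5) at $\widehat g$ and at $g_0$, allowing an optimization error of $\Delta$. By (13), (19) and (20),

$$\tfrac12\|h\|_n^2+\tfrac\lambda2\|h\|_*\le C\Delta+C\sqrt\Delta\,\|h\|_2.$$

We may assume $\|h\|_2\ge\sqrt\Delta$. Then

$$\|h\|_n^2\le C\sqrt\Delta\,\|h\|_2,\qquad\|h\|_*\le C\sqrt r\,\|h\|_2. \tag{21}$$

For $h=\widetilde g-g_0$, (21) follows from $Q(\widetilde g)\le Q(g_0)$, (19), (20) and $\operatorname{rank}(h)\le2r$. In both cases Lemma A.2(i), applied with radius $2L$, gives

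$$\|h\|_2^2\le C\sqrt\Delta\,\|h\|_2+C(rK/n)\|h\|_2^2+C\Delta.$$

For small $c_0$ this implies $\|h\|_2^2\le C\Delta$, which proves the probability bound. The exceptional events contribute at most $CL^2(n^{-2d}+e^{-K})\le C\Delta$ to the risk. ∎

**Proof of Theorems 2.2 and 3.1(iii):**

*Upper bound.* Let $r\ge1$, and suppose that $\delta^2$ is at least each of $\eta_r(g)$, $\psi_r$, $\sigma^2s_*/n$ and $L^2(s_*/n)^{2d+1}$. If no $K$ as in (8) exists, the zero estimator has loss at most $L^2\le C\delta^2$.

Otherwise $L^2K^{-2d}\le C\delta^2$. The second and fourth terms of (7) give $\sigma^2rK/n\le\delta^2$ and $rK\le c_0n$. If $s_*\log n>n$, then $K\le c_0(\log n)^2$, so $K\log n\le n$. Theorem 3.1(i) thus applies with $\Delta=C\delta^2$.

Since $\Pi_\ell g$ has rank at most $q2^\ell$, every $g\in\mathcal G_s$ satisfies $\eta_r(g)\le C\bar b_r$. Minimizing over $r$, and noting that the zero estimator has loss at most $\bar b_0$, gives the upper bounds.

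*A family of priors.* Fix a smooth $\varphi$ supported in $(0,1)$ with $\int\varphi^2=1$. Take integers $m\ge1$ and $1\le v\le s$, and a width $\rho\le1/m$. Let $u_1,\dots,u_v$ be the normalized indicators of disjoint subsets of $\{1,\dots,s\}$ of size $\lfloor s/v\rfloor$. For $\omega\in[1,3]^{mv}$, put

$$g_\omega(t)=\frac\delta{3\sqrt{mv\rho}}\sum_{k=1}^m\sum_{l=1}^v\omega_{kl}\,\varphi(t/\rho-k+1)\,u_l.$$

The map $\omega\mapsto g_\omega$ is $\delta/(3\sqrt{mv})$ times an isometry. In particular, $\delta/3\le\|g_\omega\|_2\le\delta$. The rank of $g_\omega$ is at most $\min(m,v)$, and each component lies in $\mathcal H(L/\sqrt s)$ provided that

$$\delta^2\le cL^2m\rho^{2d+1}. \tag{22}$$

Give the coordinates of $\omega$ independent densities $\cos^2\{\pi(x-2)/2\}$ on $[1,3]$, each with Fisher information $\pi^2$. Given the design, the responses follow a linear model $\mathbf Z\omega+\epsilon$. For a unit eigenvector $w$ of $\mathbf Z^{\mathrm T}\mathbf Z$ with eigenvalue $z$, the van Trees inequality [19] gives

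$$E\{w^{\mathrm T}(\check\omega-\omega)\}^2\ge(\pi^2+z/\sigma^2)^{-1}$$

for every estimator $\check\omega$. If $z=0$, the bound $\pi^{-2}$ holds even for $\sigma=0$. Indeed, the law of the data is then constant along $w$, and the integration by parts involves only the prior.

We have $E\operatorname{tr}(\mathbf Z^{\mathrm T}\mathbf Z)\le Cn\delta^2$ and $E\operatorname{rank}(\mathbf Z)\le Mnm\rho$. Sum over an eigenbasis, and use Jensen's inequality or count the zero eigenvalues. The Bayes risk for $g_\omega$ is then at least $c\delta^2$ whenever

$$n\delta^2\le\sigma^2mv\qquad\text{or}\qquad2Mn\rho\le v. \tag{23}$$

*The four terms.* Fix $1\le r\le s$. For each term $x$ of $\psi_r$, take $\delta^2=c\min(\bar b_{r-1},x)$ with $c$ small, and choose the parameters below.

| Term of $\psi_r$ | $m$ | $v$ | $\rho$ |
|---|---|---|---|
| first | $r$ | $s$ | $1/r$ |
| second | $\lceil\{nL^2/(\sigma^2r)\}^{1/(2d+1)}\rceil$ | $r$ | $1/m$ |
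| third | $r$ | $s$ | $\min\{1/r,\ s/(2Mn)\}$ |
| fourth | $\lceil2Mn/r\rceil$ | $r$ | $1/m$ |

The first two rows are needed only when $\sigma>0$. Since $\bar b_{r-1}\le L^2r^{-2d}$, every row satisfies (22). The first two satisfy the first alternative in (23), and the last two satisfy the second. All the functions belong to $\mathcal G_s$, because they have rank at most $r$ and squared norm at most $b_{r-1}$. The minimax risk is therefore at least $c\min(\bar b_{r-1},\psi_r)$.

Take the smallest $r\ge1$ with $\psi_r\ge\bar b_r$. Then $\min_{k\ge0}(\bar b_k+\psi_k)\le2\min(\bar b_{r-1},\psi_r)$. This proves Theorem 2.2.

*Unknown support.* If $p\le Cs$, the terms involving $s_*$ are at most $C\psi_1$. Otherwise, the Varshamov–Gilbert bound gives at least $e^{cs_*}\ge16$ unit vectors $u$, at mutual distance at least $c$, each with $s$ entries equal to $s^{-1/2}$.

Consider $g(t)=\delta\rho^{-1/2}\varphi(t/\rho)u$ with $u$ uniform on this set and $\delta^2\le c\min(\bar b_0,L^2\rho^{2d+1})$. The Gaussian capacity bound and Jensen's inequality bound the mutual information between $u$ and the data by

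$$Cn\rho\log\{1+C\delta^2/(\rho\sigma^2)\}.$$

This is a small multiple of $s_*$ if $\rho=1$ and $\delta^2\le c\sigma^2s_*/n$. The same is true if $\rho=\min\{1,cs_*/(n\Lambda)\}$. Fano's inequality gives the two remaining terms of $\Psi(s_*/\Lambda)$. ∎

**Proof of Corollary 2.1:** Apply Theorem 2.2 with $L^2=p$. For fixed $r$, the rate is of order $\min(p,\psi_r)$, and the fourth term of (7) is $O(p/n)$.

Without a rank restriction, put $k_*=\min(n^{1/(2d+1)},n/p)$. The choice $k=\min(\lfloor k_*\rfloor,p)$ gives $\bar b_k+\psi_k\le Cpk_*^{-2d}$. Conversely, $\psi_p\ge pk_*^{-2d}$, and for $k<p$,

$$\bar b_k+\psi_k\ge p(k+1)^{-2d}+pk\,k_*^{-2d-1}\ge cpk_*^{-2d}.$$

The consistency statements follow from these rates. ∎

**Proof of Theorems 2.3 and 3.1(ii):** Let $\Delta_0=L^2K^{-2d}+\sigma^2(rs+rK+s_*)/n$, let $\Delta$ be the right side of (9), and write $a=\lambda_r(g)$. If $\Delta\le2\Delta_0$, Theorem 3.1(i) suffices.

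Otherwise $\Delta\le4a/C_2$. On the event of Theorem 3.1(i), Weyl's inequality then gives $\lambda_r(\widetilde g)\ge a/4$. Let $\widetilde P$ project onto the span of the values of $\widetilde g$. For $h=\widetilde g-g_0$,

$$h^\perp=h-P_rh=J\widetilde g,\qquad J=\widetilde P-P_r\widetilde P.$$

This function is sparse and has rank at most $r$. Moreover, $\|h^\perp\|_2^2\ge a\|J\|_{\rm op}^2/4$, so $h^\perp\in\mathcal B(2L\|h^\perp\|_2/\sqrt a)$. By (12),

$$\|h^\perp\|_\infty^2\le C(L^2/a)^{1/(2d+1)}\|h\|_2^2.$$

For large $C_2$, the last term in Lemma A.2(ii) can be absorbed into the left side. Hence $\|h\|_2^2\le C(\|h\|_n^2+\Delta_0)$.

The proofs of (19) and (20) apply with $\Delta_0$ in place of $\Delta$, and give $\|h\|_n^2\le C\Delta_0+C\sqrt{\Delta_0}\,\|h\|_2$. Thus $\|h\|_2^2\le C\Delta_0$. The exceptional events contribute at most $CL^2(n^{-2d}+e^{-K})\le C\Delta_0$. ∎

**Proof of Theorem 2.4:** We may assume that the minimum in the theorem is at most $L^2$. Let $\delta_*$ be the smallest grid value whose square is at least this minimum. By the upper bound argument for Theorem 2.2, each $\delta\ge\delta_*$ satisfies $\|\widehat g_\delta-g\|_2\le C_4\delta$, except with probability $3n^{-2d}+e^{-n\delta^2/\sigma^2}$. For $\delta=L$ the inequality always holds.

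Let $\bar\delta\ge\delta_*$ be the smallest grid value such that it holds for all $\delta\ge\bar\delta$. Then $\widehat\delta\le\bar\delta$, so $\|\widehat g_{\widehat\delta}-g\|_2\le3C_4\bar\delta$. Finally,

$$E\bar\delta^2\le\delta_*^2+4\sum_\delta\delta^2\big(3n^{-2d}+e^{-n\delta^2/\sigma^2}\big)\le\delta_*^2+C(L^2n^{-2d}+\sigma^2/n)\le\delta_*^2+C\psi_1.\qquad∎$$

**Proof of Theorem 4.1:** We may assume $\Gamma<L^2$. Since $\Gamma\ge L^2n^{-2d}$, there are at most $C\log n$ rounds, and each takes polynomial time. We choose $\varepsilon$ first, then $A$, and then $C_5$. Constants $C_A$ may depend on $\varepsilon$ and $A$, whereas constants $C$ do not. Note that $|S|\le C_As\log n$.

Condition on the past, put $h=g-f$, and suppose that $\|h\|_2\le\delta$ and $\delta^2>\Gamma$. We show that the next fit $f^+$ satisfies $\|g-f^+\|_2\le(1-M^{-4}/2)\delta$, except with probability $Cn^{-2d-1}$. The theorem then follows by induction, because the loss never exceeds $CL^2$.

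*Partition.* Put $u_I=|I|^{-1}\int_I\|h\|^2$ and $w_I=\sigma^2+L^2|I|^{2d}$, and let $\widehat v_I$ be the residual average in step 1. By (11), given $T\in I$, the variable $\zeta^2$ is sub-exponential with scale $C(u_I+w_I)$. Also $M^{-2}u_I\le E\widehat v_I\le C(u_I+w_I)$. Since $N/K$ exceeds a large multiple of $\log n$, Bernstein's inequality gives

$$cu_I-w_I\le\widehat v_I\le C(u_I+w_I)$$

for all dyadic $I$ with $|I|\ge1/K$.

A final interval longer than $1/K$ therefore has $w_I\le Cu_I/A$. Consequently,

$$\sum_{I\in\mathcal P}L^2|I|^{2d+1}\le C\delta^2/A+L^2K^{-2d}\le\varepsilon^2\delta^2. \tag{24}$$

The parent of each final interval was bisected, so (11) also gives $\sup_I\|h\|^2\le C_Aw_I$ for $I\in\mathcal P$. This bound is immediate if $I=[0,1]$. Given $T\in I$, the residual $\zeta$ is thus sub-Gaussian with squared scale $C_Aw_I$.

Let $\pi$ be the density of $T$, and let $\Pi$ project onto the piecewise polynomials on $\mathcal P$. Then $G:=E\widehat G=\Pi(\pi\Sigma h)$. The eigenvalues of $M^{-2}\pi\Sigma$ lie in $[M^{-4},1]$. By (11) and (24),

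$$\|h-M^{-2}G\|_2\le\|h-\Pi h\|_2+\|h-M^{-2}\pi\Sigma h\|_2\le(1-M^{-4}+C\varepsilon)\delta. \tag{25}$$

*Screening.* Let $N'$ be the sub-batch size. The coefficient vector of $\widehat G_j'$ has covariance at most $C_A\operatorname{diag}(w_I)/N'$. With $\nu=C_A(\sum_Iw_I^2)^{1/2}/N'$, the statistic $\int\widehat G_j'\widehat G_j''$ has mean $\|G_j\|_2^2$ and variance at most $2\nu\|G_j\|_2^2+\nu^2$. Chebyshev's inequality and the binomial bound for the median give

$$\big|Q_j-\|G_j\|_2^2\big|\le\tfrac12\|G_j\|_2^2+C\nu\quad\text{for all }j.$$

Let $S'$ be the support of $g$ minus the enlarged set $S$. Comparing each omitted $Q_j$ with the average of the selected ones gives

$$\|G_{S'}\|_2^2\le3\varepsilon^2\|G\|_2^2+Cs\nu.$$

By (24), every $I\in\mathcal P$ has $|I|\le(\delta^2/L^2)^{1/(2d+1)}$. Using (24) again and $d>1/2$, we get $\sum_IL^4|I|^{4d}\le\delta^4(L^2/\delta^2)^{2/(2d+1)}$. Hence, by (10),

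$$s\nu\le\frac{C_As}{N'}\Big\{\sigma^2\sqrt K+\delta^2(L^2/\delta^2)^{1/(2d+1)}\Big\}\le\varepsilon^2\delta^2.$$

Since $\|G\|_2\le M^2\delta$, we conclude that $\|G_{S'}\|_2\le C\varepsilon\delta$.

*Gradient noise.* Put $W=M^{-2}(\widehat G-G)_S$, and identify functions with their coefficient matrices. For a fixed $\mathcal Q\subset\mathcal P$, let $W_{\mathcal Q}$ be the restriction of $W$ to those intervals, and put $\bar w=\max_{\mathcal Q}w_I$.

The summands $\zeta B(T)X_S^{\mathrm T}$, restricted to $\mathcal Q$, have matrix variance at most $C_A(|S|\bar w+\sum_{\mathcal Q}w_I)$. Their operator norms are sub-exponential with scale $C_A\sqrt{K|S|\bar w}$. Truncate at $C\log n$ times this scale and apply the matrix Bernstein inequality [20]. Since $K\le N$, we obtain, except with probability $n^{-2d-2}$,

$$\|W_{\mathcal Q}\|_{\rm op}^2\le\frac\theta n\Big(s\bar w+\sum_{I\in\mathcal Q}w_I\Big),\qquad\theta=C_A(\log n)^C. \tag{26}$$

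Call $I$ *long* if $|I|\ge\theta s/n$ and $L^2|I|^{2d}\ge\sigma^2$. Write $W=W'+W''$, where $W''$ is the restriction to the long intervals. Applying (26) to each long interval separately and using (24) gives

$$\|W''\|_2^2\le4q\sum_{I\in\mathcal P}L^2|I|^{2d+1}\le C\varepsilon^2\delta^2.$$

For the other intervals, $\bar w\le2\sigma^2+L^2(\theta s/n)^{2d}$, and $\sum w_I\le K(\sigma^2+\delta^2)$ by (24). Apply (26) to them jointly. By (10) and $\kappa_nrK\le n$, we get $\|W'\|_{\rm op}\le\varepsilon\delta/\sqrt r$.

*Update.* The function $(g_0)_S$ is feasible and has rank at most $r$, and $\|g-g_0\|_2\le\varepsilon\delta$. Put $e=f^+-(g_0)_S$. The optimality condition for step 3 and (13) give

$$\|e\|_2^2\le\big\langle(f+M^{-2}G-g_0)_S+W,\,e\big\rangle+\frac{\varepsilon\delta}{\sqrt r}\big(3\sqrt r\,\|e\|_2-\|e\|_*\big).$$

The negative term absorbs $\langle W',e\rangle$. Therefore

$$\|(g-f^+)_S\|_2\le\|(h-M^{-2}G)_S\|_2+C\varepsilon\delta.$$

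Outside $S$, both $f$ and $f^+$ vanish, so

$$\|(g-f^+)_{S^c}\|_2=\|h_{S'}\|_2\le\|(h-M^{-2}G)_{S^c}\|_2+C\varepsilon\delta.$$

Combining these bounds with (25) gives $\|g-f^+\|_2\le(1-M^{-4}+C\varepsilon)\delta$. Solving step 3 only to accuracy $\varepsilon\delta$ changes nothing but $C$. Taking $\varepsilon$ small completes the induction. ∎
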